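# Shortest-Path Embeddings of Latent Position Graphs Resolve Distances Far Below One Hop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical way to estimate the latent positions of a graph is to apply multidimensional scaling to its hop distances. Hop distances are integers, and the known error bounds for this method are never smaller than the connection radius $h$. We ask how close two nodes can be and still be placed correctly *relative to each other*. The answer is much smaller than $h$. For random geometric graphs in dimension $d\ge3$, from polylogarithmic degree upwards, the embedding has distortion $1+\varepsilon$ on all but $o(n)$ nodes, nearest neighbours included. We prove a resolution bound in every dimension and for every unknown, monotone, compactly supported link. We also show that in dense graphs the global error really is of order $h$, and that subtracting half a hop removes its leading term. As a consequence, Nadaraya–Watson regression on the embedding can attain the classical minimax rate at all length-scales, from polylogarithmic degree up to a small constant radius.

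## 1. Introduction

In node regression we observe a graph on $n+1$ nodes and labels on $n$ of them, and we predict the remaining label. Gjorgjevski, Keriven, Barthelmé and De Castro (2024) study this problem when nodes have latent positions in $\mathbb R^d$ and edges join nodes within a length-scale $h$. For an $a$-Hölder regression function, averaging over graph neighbours is optimal when $h$ is close to $\tau_\star=n^{-1/(2a+d)}$. For other length-scales they estimate the positions first and then apply the Nadaraya–Watson estimator. They prove that this procedure, called ENW, is optimal when the position error is $O(\tau_\star)$.

One of their position estimators, $\mathcal B_{sp}$, applies classical multidimensional scaling (cMDS) to hop distances. A hop count rounds distance to a multiple of $h$, so $\mathcal B_{sp}$ is intended for $h\ll\tau_\star$. Yet in their experiments it also clearly improves on neighbour averaging when $h\gg\tau_\star$.

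Local averaging only needs the relative positions of nearby nodes. This suggests a question that, to our knowledge, has not been studied: **down to what scale does $\mathcal B_{sp}$ get relative positions right?** We call this scale the *resolution*. We summarize the answers for the random geometric graph, writing $D=nh^d$ for the order of the degree and omitting logarithms.

**Resolution.** At a typical node, the resolution is at most $hD^{-1/3}$ for $d=2$ and at most $hD^{-2/(d+1)}$ for $d\ge3$ (Theorem 3). The second quantity is smaller than the spacing $n^{-1/d}=hD^{-1/d}$ between sample points. The embedding is then nearly an isometry on almost all nodes (Corollary 4).

**Global error.** In dense graphs the largest position error has exact order $h$. It comes from a smooth warp, which we compute and which a half-hop correction removes (Theorem 10).

**Regression.** $\mathcal B_{sp}$-ENW attains the rate $n^{-2a/(2a+d)}$, with no logarithmic loss, at every length-scale from polylogarithmic degree to a small constant $h$. This holds for all $a\in(0,1]$ if $d\ge3$, for $a>1/4$ if $d=2$, and for $a>1/2$ if $d=1$ (Corollary 13). Without the cMDS step, the worst-case risk is at least of order $h^{2a}$ (Proposition 14).

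### 1.1 Background on the shortest path algorithm

Let $N=n+1$, and let $G_{ij}$ be the number of edges on a shortest path from $i$ to $j$. Put $\mathbf D=[h^2G_{ij}^2]$ and $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^t/N$. Classical scaling takes the $d$ leading unit eigenvectors of $-\frac12\mathbf{JDJ}$ and multiplies each by the square root of its eigenvalue. The rows $\hat x_1,\dots,\hat x_N$ of the resulting matrix are the output of $\mathcal B_{sp}$. The factor $h$ only fixes the unit of length, and our regression estimator will not use it.

We call the output *well defined* if the graph is connected and these $d$ eigenvalues are positive and strictly larger than the others. It is then unique up to an orthogonal map.

Here is why it might see inside a hop. Suppose two nodes are at distance $s\ll h$. Most sources $k$ give them the same hop count, but a fraction of order $s/h$ should give counts that differ by one. Classical scaling averages over all sources, so it can recover $s$ if the breadth-first fronts of different sources are out of phase. The difficulty is that these fronts are dependent. In a sparse graph, the available bounds do not even locate them to within one hop. We will show that they are out of phase without locating them.

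### 1.2 Framework and Notation

**Assumption 1 (Design).** The positions $x_1,\dots,x_N$ are i.i.d. with density $p$ on a convex body $Q\subset\mathbb R^d$. On $Q$, the density is Lipschitz and bounded away from zero.

We place the origin at the mean of $p$. We write $\Sigma=\int zz^tp(z)\,dz$, $p(P)=\int_Pp$ and $r_{ij}=\|x_i-x_j\|$. The sample mean and covariance are $\bar x$ and $\Sigma_N$.

**Assumption 2 (Link).** Given the positions, the edges are independent and $\mathbb P(a_{ij}=1)=K(r_{ij}/h)$. The function $K:[0,\infty)\to[0,1]$ is nonincreasing and vanishes on $(1,\infty)$. The number $\delta\in(0,1)$ satisfies
$$nh^d\,\delta^{(d+1)/2}K(1-\delta/4)^2\ge C_0\log n,\tag{1}$$
where $C_0\ge1$ is a sufficiently large constant.

The link may depend on $n$, so it can include a sparsity factor. The parameter $\delta$ will bound the relative stretch of shortest paths. If $K(t)\ge c_K(1-t)^A$ on $[0,1)$, we may take
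$$\delta\asymp\big(\log n/(nh^d)\big)^{2/(d+1+4A)}.\tag{2}$$
The random geometric graph is the case $K=\mathbb I_{[0,1]}$, with $A=0$. Set
$$\theta=\sqrt\delta\,\log(1/h),\qquad \omega=\begin{cases}1&d=1,\\ \theta&d=2,\\ \theta^2\log(1/\theta)&d\ge3.\end{cases}$$
We always assume that $h$ and $\theta$ are smaller than a suitable constant. Then (1) forces $n$ to be large, and
$$\frac{\log n}{nh^d}\le\delta\le\theta^2\le\omega,\qquad \min(h,\theta^d)\ge\frac{\log n}{n}.\tag{3}$$

Constants $c$, $C$ and those in $O(\cdot)$ depend only on $(d,Q,p)$, unless a subscript or the text says otherwise. A *scale* is a number $2^m$ with $m\in\mathbb Z$.

### 1.3 Related work

The algorithm goes back to Kruskal and Seery (1980). It is also known as MDS-MAP (Shang et al., 2003), and it is Isomap (Tenenbaum et al., 2000) on an unweighted graph. Oh, Karbasi and Montanari (2010) and Karbasi and Oh (2013) bound its global error. Arias-Castro et al. (2021) bound the error of hop distances for compactly supported links, and Arias-Castro, Javanmard and Pelletier (2020) give perturbation bounds for cMDS. This route carries the rounding error $h$ into the final bound. Arias-Castro et al. (2021, Section 6.2) observe that cMDS is unexpectedly accurate in simulations and leave this unexplained.

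Dani, Díaz, Hayes and Moore (2021) get below $h$ with a different algorithm, which uses common neighbours to estimate short distances. For uniform points in a cube and polynomial degree, their position error is $D^{-2/(d+1)}$, down to a floor slightly above $n^{-1/d}$. That additive bound exceeds $h$ when $h\ll n^{-2/(3d+1)}$, and it never goes below the spacing of the sample. Huang, Jiradilok and Mossel (2024, 2026) design cluster-based distance estimators on manifolds, for links that are locally bi-Lipschitz. We know of no earlier guarantee, for any algorithm, of an embedding with distortion $1+\varepsilon$ on almost all nodes at polylogarithmic degree.

For regression, Gjorgjevski et al. (2024) obtain the optimal rate from shortest paths when $d=1$, $a>(1+A)/2$ and $h$ lies in a window below $\tau_\star$. For $d\ge2$ they use the algorithm of Dani et al. and require polynomial degree.

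Our averaging bound adapts the Fourier proof of velocity averaging of Golse, Lions, Perthame and Sentis (1988). The logarithm in $\theta$ reflects the slow rotation of near-isometries studied by John (1961). The hop bound (E1) below is a variant of the greedy routing bounds in Dani et al. and Arias-Castro et al. (2021). The covering argument for the risk follows Stone (1977).

### 1.4 Outline

Section 2 proves the resolution bound and then discusses the global error. Section 3 treats node regression. The remaining proofs are in the Appendix.

## 2. The resolution of the shortest path embedding

Assumptions 1 and 2 are in force from now on.

**Theorem 3 (Resolution bound).** *Let $\varepsilon\in(0,1)$ and $h,\theta\le c_\varepsilon$. There are an event $\Omega$ of probability at least $1-1/n$, a random orthogonal matrix $U$, and random variables $\rho_i,\xi_i\ge0$ vanishing outside $\Omega$, such that on $\Omega$, for all $i,j$,*
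$$\big\|U(\hat x_j-\hat x_i)-(x_j-x_i)\big\|\le\varepsilon\max(r_{ij},\rho_i)+\xi_i+\xi_j .$$
*Moreover, for all $i$ and all $t>0$,*
$$\rho_i\le C_\varepsilon\min(h,\delta),\qquad \mathbb P(\rho_i>t)\le C_\varepsilon\frac{h\omega}{t},\qquad \frac1N\sum_i\mathbb E\,\xi_i^2\le\frac{Ch^4}{n}.$$
*For the random geometric graph, $\xi_i=0$.*

Thus $\rho_i$ is the resolution at node $i$, and it is typically $O(h\omega)$. The terms $\xi_i$ account for the randomness of the edges.

**Corollary 4 (Near isometry).** *Let $d\ge3$, $h\to0$, $\theta\to0$ and $h\omega=o(n^{-1/d})$. Fix $\varepsilon\in(0,1)$. With probability tending to one, there are an orthogonal $U$ and a set of $(1-o(1))n$ nodes, all of whose pairs satisfy*
$$\|U(\hat x_j-\hat x_i)-(x_j-x_i)\|\le\varepsilon\,\|x_j-x_i\|.$$

By (2), the hypotheses hold if $d\ge3$, $4A<d-1$, $h\to0$, and $nh^d$ exceeds a suitable fixed power of $\log n$.

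### 2.1 Hop counts and classical scaling

The next three lemmas are proved in Appendix A.

**Lemma 5 (Typical samples).** *With probability at least $1-n^{-2}$, the following hold.*

- (E1) *For all $i\ne j$, $\lceil r_{ij}/h\rceil\le G_{ij}\le\max\{2,\lceil(1+\delta)r_{ij}/h\rceil\}$.*
- (E2) $\|\bar x\|+\|\Sigma_N-\Sigma\|\le C\sqrt{\log n/n}$.
- (E3) *For every $i$ and every interval $I$, $\#\{k:r_{ik}\in I\}\le C(n|I|+\log n)$.*
- (E4) *Each cube of the grid of side $\theta$ contains at most $Cn\theta^d$ sample points.*

**Lemma 6 (Classical scaling).** *Suppose (E2) holds. Apply cMDS to a symmetric matrix with entries $D_{ij}=r_{ij}^2+E_{ij}$, where $|E_{ij}|\le\eta\le c$. The $d$ leading eigenvalues are positive and separated from the others, the spectrum of $\Lambda=\frac1N\sum_k\hat x_k\hat x_k^t$ lies in $[c,C]$, and*
$$\hat x_j-\hat x_i=-\frac1{2N}\sum_k w_k\,(D_{jk}-D_{ik}),\qquad w_k=\Lambda^{-1}\hat x_k.\tag{4}$$
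*The vectors $b_i=\frac1N\sum_k\hat x_kE_{ik}$ have norm $O(\eta)$. If $\bar b$ is their mean, then*
$$\hat x_i=V(x_i-\bar x)-\tfrac12\Lambda^{-1}(b_i-\bar b),\tag{5}$$
*where $V$ is within $C\max_i\|b_i\|$ of an orthogonal matrix.*

Under (E1), the lemma applies to $\mathcal B_{sp}$ with $\eta=C(h+\delta)$. We rotate the output once and for all so that $\hat x_i=x_i-\bar x+O(h+\delta)$. This rotation is the matrix $U$ of Theorem 3. By (E2) and (3),
$$w_k=\Sigma^{-1}x_k+O(h+\theta).\tag{6}$$

### 2.2 Phases

By symmetry, it suffices to study the node $i=N$. Let $\tilde G_{jk}=1$ if $r_{jk}\le h$, and $\tilde G_{jk}=G_{jk}$ otherwise. The next lemma shows that $\tilde G_{jk}$ is essentially the rounding of a function whose gradient points almost directly away from $x_k$.

**Lemma 7 (Phases).** *There are functions $\psi_k(y)=\|y-x_k\|+\chi_k(y)$, for $k\le n$, that depend only on the first $n$ positions and the edges among them, with the following properties. Each $\chi_k$ is $C\theta$-Lipschitz on $\mathbb R^d$, and $0\le\chi_k\le C\delta$ on $Q$. Under (E1), for all $j\le N$,*
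$$\psi_k(x_j)-\delta(h+r_{jN})\le h\tilde G_{jk}\le\psi_k(x_j)+h+2\delta h.\tag{7}$$

The fronts of source $k$ are therefore close to the level sets $\psi_k\in h\mathbb Z$. The phases are independent of $x_N$.

### 2.3 An averaging bound

We now show that oscillations coming from different sources cancel, whatever the functions $\chi_k$ may be. For an $h$-periodic function $F$, let $\langle F\rangle$ denote its mean over a period.

**Lemma 8 (Averaging over sources).** *Suppose $x_1,\dots,x_n$ satisfy (E4). Let $\Gamma$ be continuous, piecewise linear and $h$-periodic, and let $g=\Gamma'$. For every $\mathcal K\subset[n]$,*
$$\int_Q\Big|\frac1n\sum_{k\in\mathcal K}g(\psi_k(y))\Big|^2dy\le C\omega\big(\langle g^2\rangle+\theta^{-4}\langle\Gamma^2\rangle\big).$$

**Proof.** Along each ray from $x_k$, the slope of $\psi_k$ lies in $[1/2,3/2]$. Let $Q'$ be the unit neighbourhood of $Q$. Polar coordinates give
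$$\int_{Q'}F(\psi_k)\le C\langle F\rangle\tag{8}$$
for every nonnegative $h$-periodic $F$. In particular, level sets of $\psi_k$ are null, and the chain rule for $\Gamma(\psi_k)$ holds almost everywhere.

Cover $Q$ by balls $B(z,\theta)$, $z\in Q$, whose doubles have bounded overlap. Fix one of them. Let $\zeta:\mathbb R^d\to[0,1]$ be $1/\theta$-Lipschitz, equal to $1$ on $B(z,\theta)$, and zero outside $B(z,2\theta)$. Put $f_k=\zeta\,g(\psi_k)$ and $v_k=z-x_k$.

For $y\in B(z,2\theta)$, the vector $\|v_k\|(y-x_k)/\|y-x_k\|$ is within $2\|y-z\|\le4\theta$ of $v_k$. Hence $\|v_k\|\nabla\psi_k=v_k+O(\theta)$ on this ball, and
$$\|v_k\|\,\nabla\big(\zeta\,\Gamma(\psi_k)\big)=f_kv_k+R_k,\qquad \|R_k\|\le C\theta\big(|g(\psi_k)|+\theta^{-2}|\Gamma(\psi_k)|\big)\mathbb I_{B(z,2\theta)}.$$

Take Fourier transforms at a frequency $u\neq0$. The transform of a gradient is parallel to $u$, so projecting onto $u^\perp$ gives
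$$t_k\,|\hat f_k(u)|\le\|\hat R_k(u)\|,$$
where $t_k$ is the distance from $x_k$ to the line $z+\mathbb Ru$. By Cauchy–Schwarz,
$$\Big|\frac1n\sum_{k\in\mathcal K}\hat f_k(u)\Big|^2\le\Big(\frac1n\sum_{k\le n}\frac{\theta^2}{\theta^2+t_k^2}\Big)\Big(\frac1n\sum_{k\le n}\big(|\hat f_k(u)|^2+\theta^{-2}\|\hat R_k(u)\|^2\big)\Big).$$

By (E4), at most $Cnt^{d-1}$ points lie within distance $t\ge\theta$ of any line. Summing $\theta^2t^{d-3}$ over $t=\theta,2\theta,4\theta,\dots$ up to $O(1)$ shows that the first factor is at most $C\omega$, uniformly in $u$. Now integrate in $u$, apply Plancherel's identity, sum over the balls and use (8). ∎

**Regular scales.** Fix a small $\gamma>0$ with $1/\gamma\in\mathbb N$. A grid of side $\gamma$ divides $Q$ into $O(\gamma^{-d})$ convex cells $P$. Divide $[-2,2)$ into half-open intervals $I$ of length $\gamma$. Define
$$T_s(y;P,I)=\frac h{ns}\sum_{k\le n:\,x_k\in P}\#\{m\in\mathbb Z:\ mh-\psi_k(y)\in sI\}.$$
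This counts the fronts from sources in $P$ that pass at a prescribed offset from $y$. Call a scale $s$ *regular* if
$$|T_s(x_N;P,I)-\gamma\,p(P)|\le2\gamma^{d+2}\quad\text{for all }P,I.\tag{9}$$

**Lemma 9 (Most scales are regular).** *There is $H=H(\gamma)\ge1/\gamma$ such that the following holds for $h,\theta\le c_\gamma$. Let $S$ be the smallest scale that is at least $H\min(h,\delta)$.*

1. *On an event $\Omega_N$ of probability at least $1-n^{-3}$, all scales $s\ge S$ satisfy (9) with right-hand side $\gamma^{d+2}$.*
2. *For each scale $s<S$, the probability that $\Omega_N$ and (E4) hold and $s$ is not regular is at most $C_\gamma h\omega/s$.*

**Proof.** *Part 1.* If $s\ge Hh$, each count in $T_s$ equals $s\gamma/h+O(1)$. So $T_s$ is $\gamma+O(1/H)$ times the empirical mass of $P$. For large $H$, Hoeffding's inequality handles all these scales together.

There remain $O(\log n)$ scales with $H\delta\le s<Hh$. For these, $|\psi_k(x_N)-r_{Nk}|\le Cs/H$. Thus $T_s$ lies between two sums of the same form, in which $\psi_k(x_N)$ is replaced by $r_{Nk}$ and $I$ by a fixed interval $I'$ of length $\gamma+O(1/H)$.

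Given $x_N$, each such sum is an average of $n$ i.i.d. variables with values in $[0,2+h/\delta]$. Their mean is
$$\int_{I'}h\sum_{m\in\mathbb Z}F(mh-st)\,dt,\qquad F(r)=\mathbb I[r>0]\,r^{d-1}\int_{\mathbb S^{d-1}}(p\,\mathbb I_P)(x_N+ru)\,du.$$
Since $P$ is convex and $p$ is Lipschitz, $F$ has total variation $O(1)$. The Riemann sum is therefore $p(P)+O(h)$, and the mean is $\gamma p(P)+O(h+1/H)$.

By Bernstein's inequality, a deviation of $\gamma^{d+2}/2$ from the mean has probability at most $2\exp(-c'_\gamma n/(2+h/\delta))$. By (3), $n/(2+h/\delta)\ge c\log n/h$. A union bound concludes when $H$ is large and $h$ is small.

*Part 2.* We have $T_s(y;P,I)-T_S(y;P,I)=\frac1n\sum_{x_k\in P}g(\psi_k(y))$, where
$$g(t)=\sum_mg_0(t-mh),\qquad g_0(t)=\frac hs\,\mathbb I[-t\in sI]-\frac hS\,\mathbb I[-t\in SI].$$
The function $g_0$ has integral zero. It therefore has a primitive that is supported in $[-2S,2S]$ and bounded by $h$. Let $\Gamma$ be the periodization of this primitive.

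Since $S\le2Hh$, at most $C_\gamma$ translates overlap. Since also $s<S\le2H\theta^2$,
$$\langle g^2\rangle\le C_\gamma h/s,\qquad\langle\Gamma^2\rangle\le C_\gamma hS\le C_\gamma\theta^4h/s.$$
Lemma 8 gives $\int_Q|T_s-T_S|^2\le C_\gamma h\omega/s$ whenever the first $n$ points satisfy (E4).

Conditionally on those points and the edges among them, $x_N$ has the bounded density $p$. By Markov's inequality, $|T_s-T_S|$ exceeds $\gamma^{d+2}$ at $x_N$ with conditional probability at most $C_\gamma h\omega/s$. Sum over $P$ and $I$, and use Part 1 at the scale $S$. ∎

### 2.4 Proof of the resolution bound

Let $\Omega$ be the intersection of (E1)–(E4) with the event of Lemma 9(1) for each node in the role of $N$. Its probability is at least $1-1/n$. We work on $\Omega$ and assume $h,\theta\le\min(\gamma,c_\gamma)$. In this proof, constants in $O(\cdot)$ do not depend on $\gamma$.

Let $\rho_N$ be the smallest scale that is at least $\delta h/\gamma$ and such that it and all larger scales are regular. Then $\rho_N\le S\le2H\min(h,\delta)$.

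If $t>2\delta h/\gamma$ and $\rho_N>t$, then $\rho_N/2$ is an irregular scale in $(t/2,S)$. Summing Lemma 9(2) over such scales gives $\mathbb P(\rho_N>t)\le C_\gamma h\omega/t$. For smaller $t$ this bound is trivial, because $\delta\le\omega$.

Fix $j\le n$ and put $v=x_j-x_N$. Let $s$ be the smallest scale that is at least $\max(\|v\|,\rho_N)$. It is regular and satisfies $\delta h\le\gamma s$. Also $s=O(1)$ when $c_\gamma$ is small enough.

**Removing the edge noise.** Let $q(r)=\mathbb I[r\le h]-K(r/h)$. By (E1), $G_{ik}=2-a_{ik}$ for distinct nodes with $r_{ik}\le h$. So for all $i\ne k$,
$$G_{ik}^2=\tilde G_{ik}^2+3q(r_{ik})-3\big(a_{ik}-K(r_{ik}/h)\big).$$
Insert this in (4). The last term contributes at most $\xi_j+\xi_N$, where
$$\xi_i=\frac{3h^2}{2N}\Big\|\sum_{k\ne i}w_k\big(a_{ik}-K(r_{ik}/h)\big)\Big\|.$$
This vanishes for the random geometric graph.

A symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centred and bounded by $1$ has expected squared operator norm $O(N)$ (Vershynin, 2018, Corollary 4.4.8). Since $\sum_k\|w_k\|^2=O(N)$ on $\Omega$, we get $\frac1N\sum_i\mathbb E\xi_i^2\le Ch^4/n$.

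The function $q$ is a difference of two monotone functions with values in $[0,1]$. Hence there is a measure $\nu$ of mass at most $2$ with $|q(r_{jk})-q(r_{Nk})|\le\nu([r_{Nk}-s,r_{Nk}+s])$. By (E3) and Fubini's theorem, $q$ contributes $O(h^2(s+\log n/n))=O(\gamma s)$.

The diagonal terms and the index $k=N$ contribute $O((s+h)^2/n)=O(\gamma s)$. Since $n/N=1+O(\gamma)$, it remains to prove
$$-\frac{h^2}{2n}\sum_{k\le n}w_k\big(\tilde G_{jk}^2-\tilde G_{Nk}^2\big)=v+O(\gamma s).\tag{10}$$

**Counting fronts.** Define
$$\beta(z)=\frac{\|x_j-z\|-\|x_N-z\|}{s}\in[-1,1],\qquad\lambda(z)=\|x_j-z\|+\|x_N-z\|.$$
Both $\lambda$ and $\lambda\beta=(\|x_j\|^2-\|x_N\|^2-2\langle z,v\rangle)/s$ are $2$-Lipschitz. Pick a point $z_P$ in each cell and let $\kappa_P=\sup_{z\in P}|\beta(z)-\beta(z_P)|$. The two Lipschitz bounds give $\lambda(z_P)\kappa_P=O(\gamma)$.

By (7), for $l\in\{j,N\}$ we can write $\tilde G_{lk}=\lceil t_{lk}/h\rceil$ with $t_{lk}=\psi_k(x_l)+O(\gamma s)$. Also $\psi_k(x_j)-\psi_k(x_N)=s\beta(x_k)+O(\gamma s)$, since $\chi_k$ is $C\theta$-Lipschitz. Therefore $\Delta_k=\tilde G_{jk}-\tilde G_{Nk}$ is the signed number of integers $m$ for which $(mh-\psi_k(x_N))/s$ lies between two endpoints of the form $O(\gamma)$ and $\beta(x_k)+O(\gamma)$.

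For $x_k\in P$, replace these endpoints by $0$ and by the multiple of $\gamma$ nearest to $\beta(z_P)$. This changes the count only on $O(1+\kappa_P/\gamma)$ of the intervals $I$, which can be chosen independently of $k$. So (9) gives
$$\frac h{ns}\sum_{x_k\in P}\Delta_k=p(P)\big(\beta(z_P)+O(\gamma+\kappa_P)\big)+O(\gamma^{d+1}),\qquad\frac h{ns}\sum_{k\le n}|\Delta_k|=O(1).$$

By (E1) and (6), for $x_k\in P$,
$$h(\tilde G_{jk}+\tilde G_{Nk})\,w_k=\lambda(z_P)\Sigma^{-1}z_P+O(\gamma).$$
The left side of (10) thus equals
$$-\frac s2\sum_P\Sigma^{-1}z_P\,(\lambda\beta)(z_P)\,p(P)+O(\gamma s)=-\frac s2\,\Sigma^{-1}\!\int z\,(\lambda\beta)(z)\,p(z)\,dz+O(\gamma s).$$
Since $\int zp=0$ and $\int zz^tp=\Sigma$, the main term is $v$. This proves (10).

Finally, $s\le2\max(r_{jN},\rho_N)$, so the theorem follows by choosing $\gamma$ small in terms of $\varepsilon$. ∎

### 2.5 Discussion: the global error

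Theorem 3 cannot be deduced from a better bound on the position error, as the next result shows.

**Theorem 10 (Global error and half-hop correction).** *Let $h,\theta\le c$. With probability at least $1-1/n$, the following hold.*

1. *The output of $\mathcal B_{sp}$ is uniformly within $C(h+\delta)$ of a rigid image of the positions. For every affine map $T$,*
$$\max_i\|\hat x_i-T(x_i)\|\ge ch-C\delta.$$
2. *If $G_{ij}$ is replaced by $G_{ij}-\frac12$ for $i\neq j$, the output is uniformly within $C(h^2+\delta)$ of a rigid image of the positions.*

When $\delta\ll h$, the error of $\mathcal B_{sp}$ therefore has exact order $h$. The proof shows that its leading term, modulo affine maps, is $-\frac h2\Sigma^{-1}\Phi(x_i)$, where
$$\Phi(x)=\int z\,\|x-z\|\,p(z)\,dz.$$
Since $\Phi$ is Lipschitz, this warp changes distances only by a factor $1+O(h)$.

For $A=0$ and $h\le n^{-1/(2d+1)}$, Part 2 matches the position error of Dani et al. up to a logarithm. It needs no knowledge of the domain, the density or the link.

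## 3. Nadaraya–Watson on the shortest path embedding

**Assumption 11 (Labels and window).** For $i\le n$ we observe $y_i=f(x_i)+\epsilon_i$. Here $|f|\le B$ and $|f(x)-f(z)|\le L\|x-z\|^a$, with $0<a\le1$. The noise variables are independent, centred, of variance at most $\sigma^2$, and independent of the positions and edges. The window $\phi$ satisfies $\frac12\mathbb I[t\le M_1]\le\phi(t)\le\mathbb I[t\le M_2]$ for some $M_1,M_2>0$.

In this section, constants may also depend on these parameters and on $c_K,A$. Normalize the output by
$$\tilde x_i=\hat x_i\Big/\Big(\frac1N\sum_k\|\hat x_k\|^2\Big)^{1/2},$$
which removes the unknown unit $h$. The estimator $\mathcal B_{sp}$-ENW is
$$\hat f_\tau=\frac{\sum_{j\le n}y_j\,\phi(\|\tilde x_j-\tilde x_N\|/\tau)}{\sum_{j\le n}\phi(\|\tilde x_j-\tilde x_N\|/\tau)}.$$
We set it to zero if the denominator vanishes or the embedding is not well defined.

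### 3.1 Risk bound

**Theorem 12 (Risk of $\mathcal B_{sp}$-ENW).** *Let $h,\theta\le c$ and $0<\tau\le1$. Put $\rho_{\max}=\min(h,\delta)$ and $\bar\rho=\min(\rho_{\max},h\omega\log n)$. Then*
$$\mathbb E\big(\hat f_\tau-f(x_N)\big)^2\le C\Big(\tau^{2a}+\frac1{n\tau^d}+\mathcal E+\frac{h^{4a}}{n^{a}}\Big),\qquad\mathcal E=\begin{cases}\bar\rho^{\,2a}&a\le1/2,\\ \bar\rho\,\rho_{\max}^{2a-1}&a>1/2.\end{cases}$$

**Corollary 13 (Optimal rates).** *Suppose that $K(t)\ge c_K(1-t)^A$ on $[0,1)$, that $nh^d\ge C(\log n)^{d+2+4A}$, and that $h\le c$. With $\tau=\tau_\star$, the risk is at most $Cn^{-2a/(2a+d)}$ in each of the following cases:*

1. *$h\le\tau_\star$, for any $d$, $a$ and $A$;*
2. *$d\ge3$ and $d+1+4A<(2a+d)\min(2,1/a)$, which holds for every $a$ if $A<1/4$;*
3. *$d=2$, $A=0$ and $a>1/4$;*
4. *$d=1$, $A=0$ and $a>1/2$.*

Cases 2–4 require no relation between $h$ and $\tau_\star$. With Gaussian noise, the rate cannot be improved even if the positions are observed (Stone, 1982).

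### 3.2 The role of classical scaling

Neighbour averaging and Nadaraya–Watson on raw hop distances both give equal weight to nodes at equal hop distance. Neither can see inside a hop.

**Proposition 14 (Hop distances alone).** *Assume the hypotheses on $K$ and $h$ of Corollary 13, with $A=0$. Consider an estimator $\sum_jW_jy_j$ whose weights depend only on the graph, are nonnegative, sum to at most one, and are constant on each set $\{j:G_{Nj}=m\}$. Its maximal risk over the functions of Assumption 11 is at least $ch^{2a}$.*

## 4. Conclusion

Classical scaling does more than turn hop distances into coordinates. By averaging over sources, it recovers displacements much shorter than a hop, and for $d\ge3$ it can reach the spacing of the sample. This is why $\mathcal B_{sp}$-ENW can be optimal even when its position error is far larger than the bandwidth.

We do not claim that the resolution bound is sharp. For $d=1$, $a\le1/2$ and for $d=2$, $a\le1/4$, our bounds leave the optimality of $\mathcal B_{sp}$-ENW open for some length-scales above $\tau_\star$. The proofs also use compact support of the link, so they do not cover the Gaussian link in the experiments of Gjorgjevski et al.

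## Appendix: Proofs

### A. Hop counts, classical scaling and phases

**Proof of Lemma 5.** (E2) follows from Hoeffding's inequality. Given $x_i$, the other distances $r_{ik}$ are i.i.d. with bounded density, so (E3) follows from Chernoff's bound on intervals of length $\log n/n$. (E4) follows from Chernoff's bound and (3). The lower bound in (E1) holds because edges have length at most $h$.

For the upper bound, condition on $x_i,x_j$. Write $r=r_{ij}$ and $m=\max\{2,\lceil(1+\delta)r/h\rceil\}$. We construct disjoint sets $Z_1,\dots,Z_{m-1}\subset Q$, each of volume at least $ch^d\delta^{(d+1)/2}$. With $Z_0=\{x_i\}$ and $Z_m=\{x_j\}$, any points in consecutive sets will be within $h(1-\delta/4)$ of each other.

If $r<h/2$, then $m=2$ and we take $Z_1=Q\cap B(x_i,h/4)$.

Otherwise $h/4\le r/m\le h(1-\delta/2)$. Fix a ball $B_0\subset Q$ and let $\kappa=h\sqrt\delta/(8\operatorname{diam}Q)$. By convexity, $Q$ contains $(1-\kappa)[x_i,x_j]+\kappa B_0$. This set is a union of segments parallel to $[x_i,x_j]$, with endpoints within $h\sqrt\delta/8$ of $x_i$ and $x_j$. Its transverse projection is a $(d-1)$-ball of radius $ch\sqrt\delta$.

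Let $Z_l$ be the part whose longitudinal coordinate, measured from $x_i$, is within $h\delta/16$ of $lr/m$. It has the required volume. Squared distances between consecutive sets are at most
$$h^2\big((1-3\delta/8)^2+\delta/16\big)\le h^2(1-\delta/4)^2.$$

By Chernoff's bound, each of $Z_1,\dots,Z_{m-1}$ contains at least $u=cnh^d\delta^{(d+1)/2}$ nodes other than $i,j$, except with probability $me^{-cu}$. Given such positions, walk from $i$ through $Z_1,\dots,Z_{m-2}$. Then look in $Z_{m-1}$ for a common neighbour of the current node and $j$. Each step examines new pairs and fails with probability at most $\exp(-uK(1-\delta/4)^2)$. Since $m\le Cn$, condition (1) and a union bound over $i,j$ finish the proof. ∎

**Proof of Lemma 6.** The matrix $-\frac1{2N}\mathbf{JDJ}$ is within $\eta/2$, in operator norm, of $1/N$ times the Gram matrix of the centred positions. Weyl's inequality gives the spectral claims.

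The leading eigenvectors are orthogonal to $\mathbf 1$, so $\sum_k\hat x_k=0$. The eigenvector equations then read
$$\Lambda\hat x_i=-\frac1{2N}\sum_k\hat x_kD_{ik}+\text{a vector independent of }i.$$
This identity is preserved by rotating the output, and it gives (4).

Expanding $r_{ik}^2$ and centring gives (5) with $V=\Lambda^{-1}\frac1N\sum_k\hat x_kx_k^t$. Cauchy–Schwarz gives $\|b_i\|\le\eta\sqrt{\operatorname{tr}\Lambda}$. Finally, multiply (5) on the right by $\hat x_i^t\Lambda^{-1}$ and average over $i$. We obtain $\mathbf I=VV^t+O(\max_i\|b_i\|)$, and the polar decomposition of $V$ concludes. ∎

**Proof of Lemma 7.** Let $G^-$ be the hop distance, possibly infinite, in the graph with node $N$ deleted. Fix $k\le n$ and define
$$\psi^0(y)=\min_{l\le n}\big\{hG^-_{kl}+(1+\delta)\|y-x_l\|\big\},\qquad\chi^0(y)=\psi^0(y)-\|y-x_k\|.$$
Since $hG^-_{kl}\ge r_{kl}$ and $l=k$ is allowed, $0\le\chi^0(y)\le\delta\|y-x_k\|$.

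*Step 1: minimizing paths are almost straight.* Fix $y\in Q$ and a minimizer $l$. Let $z_0=x_l,\dots,z_M=x_k$ be the positions along a shortest path in the reduced graph. Note that $M\le C/h$. Put $\ell_m=\|y-z_m\|$. Minimality of $l$ and the triangle inequality give
$$\ell_0+\frac{mh}{1+\delta}\le\ell_m\le\ell_0+mh.$$

For $m\ge1$, let $e_m=(y-z_m)/\ell_m$. Take $1\le m<m'\le\min(2m,M)$. Then $\|z_m-z_{m'}\|\le(m'-m)h$ and $\ell_{m'}-\ell_m\ge(m'-m)h-\delta m'h$. Hence
$$\ell_m\ell_{m'}\|e_m-e_{m'}\|^2=\|z_m-z_{m'}\|^2-(\ell_{m'}-\ell_m)^2\le(\delta m'h)(2mh)\le4\delta m^2h^2.$$
As $\ell_m,\ell_{m'}\ge mh/2$, we get $\|e_m-e_{m'}\|\le4\sqrt\delta$. Repeated doubling yields $\|e_m-e_M\|\le C\theta$ for $1\le m\le M$.

*Step 2: the Lipschitz bound.* Let $y'=y+v\in Q$ with $v\ne0$. We claim that
$$\chi^0(y')-\chi^0(y)\le C\theta\|v\|+\delta h.\tag{11}$$
Set $m=\lceil\|v\|/(h\sqrt\delta)\rceil$.

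If $m\le M$, use the node at $z_m$ as a candidate for $y'$:
$$\begin{aligned}\psi^0(y')&\le h(M-m)+(1+\delta)\Big(\ell_m+\langle e_m,v\rangle+\frac{\|v\|^2}{2\ell_m}\Big)\\&\le\psi^0(y)+\delta mh+(1+\delta)\Big(\langle e_m,v\rangle+\frac{\|v\|^2}{mh}\Big).\end{aligned}$$
Here $\delta mh\le\sqrt\delta\|v\|+\delta h$ and $\|v\|^2/(mh)\le\sqrt\delta\|v\|$. By convexity of the norm, $\|y'-x_k\|\ge\|y-x_k\|+\langle e_M,v\rangle$. Step 1 now gives (11).

If $m>M$, then $\delta Mh\le\sqrt\delta\|v\|$. Since $\|y-x_k\|\le\ell_0+Mh$, we have $\chi^0(y)\ge\delta\|y-x_k\|-\delta Mh$. Together with $\chi^0(y')\le\delta\|y'-x_k\|$, this again gives (11).

With the constant of (11), define
$$\chi_k(y)=\inf_{z\in Q}\{\chi^0(z)+C\theta\|y-z\|\}.$$
This function is nonnegative and $C\theta$-Lipschitz on $\mathbb R^d$. On $Q$ it satisfies $\chi^0-\delta h\le\chi_k\le\chi^0$.

*Step 3: rounding.* It now suffices to show
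$$\psi^0(x_j)-\delta(h+r_{jN})\le h\tilde G_{jk}\le\psi^0(x_j)+h+\delta h.$$
This is immediate if $r_{jk}\le h$. Assume $r_{jk}>h$, so that $\tilde G_{jk}=G_{jk}$.

For the lower bound, take a shortest path from $k$ to $j$. If it avoids $N$, then $\psi^0(x_j)\le hG^-_{kj}=hG_{kj}$. Otherwise, let $l$ be the node preceding $N$ on it. Then $hG_{kj}\ge hG^-_{kl}+h+r_{jN}$, while $\psi^0(x_j)\le hG^-_{kl}+(1+\delta)(h+r_{jN})$.

For the upper bound, let $l$ be a minimizer for $x_j$. If $r_{jl}>h$, then (E1) gives
$$hG_{kj}\le hG^-_{kl}+(1+\delta)r_{jl}+h=\psi^0(x_j)+h.$$
If $r_{jl}\le h$, then $l\ne k$. Let $l'$ precede $l$ on a shortest path from $k$ in the reduced graph. By (E1), $hG_{jl'}\le(1+\delta)(r_{jl}+h)+h$. Therefore
$$hG_{kj}\le hG^-_{kl}-h+hG_{jl'}\le\psi^0(x_j)+h+\delta h.\qquad∎$$

### B. Near isometry and global error

**Proof of Corollary 4.** Choose $t$ with $h\omega+n^{-1/2}=o(t)$ and $t=o(n^{-1/d})$. Apply Theorem 3 with $\varepsilon/3$. Delete every node $i$ for which $\rho_i>t$, or $\xi_i>\varepsilon t/3$, or another node lies within distance $t$. The expected fraction deleted is at most $C_\varepsilon(h\omega/t+1/(nt^2)+nt^d)$, which tends to zero. On $\Omega$, all remaining pairs satisfy the claim. Markov's inequality concludes. ∎

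**Proof of Theorem 10.** For $\mu\in\{0,\frac12\}$, apply Lemma 6 to the matrix with off-diagonal entries $h^2(G_{ik}-\mu)^2$ and zero diagonal. Here $\eta=C(h+\delta)$, which gives the upper bound in Part 1. After rotation, $\hat x_k=x_k+O(h+\sqrt\delta)$. We claim that, uniformly in $i$,
$$b_i=(1-2\mu)\,h\,\Phi(x_i)+O(h^2+\delta).\tag{12}$$

Let $e(r)=h\lceil r/h\rceil-r$. By (E1),
$$E_{ik}=2r_{ik}\big(e(r_{ik})-\mu h\big)+2hr_{ik}\big(G_{ik}-\lceil r_{ik}/h\rceil\big)+O(h^2+\delta).$$
The middle term is $O(h^2)$ if $r_{ik}\le h$. Otherwise it is nonnegative and at most $Ch\,\#\{m:r_{ik}\le mh\le r_{ik}+C\delta\}$. Only $O(1/h)$ values of $m$ occur, so by (E3) its average over $k$ is $O(h^2+\delta)$.

Replacing $\hat x_k$ by $x_k$ in $b_i$ costs $O((h+\sqrt\delta)(h+\delta))=O(h^2+\delta)$. Hoeffding's inequality, conditionally on $x_i$, then gives
$$b_i=2\int z\,\|x_i-z\|\,\big(e(\|x_i-z\|)-\mu h\big)\,p(z)\,dz+O(h^2+\delta)$$
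for all $i$, with probability $1-O(n^{-2})$. Here we used $h\sqrt{\log n/n}\le h^2+\delta$.

The function $e-h/2$ has a primitive bounded by $h^2$. On each ray from $x_i$, the rest of the integrand, including the polar Jacobian, has total variation $O(1)$. Integration by parts lets us replace $e$ by $h/2$ at cost $O(h^2)$. This proves (12). Part 2 follows from (5) with $\mu=\frac12$.

For $\mu=0$, we first show that $\Phi$ is not affine on $Q$. Its first coordinate is the convolution $\|\cdot\|*g$, where $g(z)=z_1p(z)$ is bounded, nonzero and supported in $Q$. The Laplacian of this convolution is $2g$ if $d=1$, and $(d-1)\|\cdot\|^{-1}*g$ if $d\ge2$. In both cases its integral against $g$ is strictly positive. For $d\ge2$ this is because $\|\cdot\|^{-1}$ has a positive Fourier transform. So the Laplacian cannot vanish on the interior of $Q$.

Thus $\Phi$ is Lipschitz and at positive uniform distance from the affine maps on $Q$. For any fixed $t>0$, the sample is a $t$-net of $Q$ with probability $1-O(n^{-2})$. An affine map within distance $1$ of $\Phi$ on a fine net has bounded Lipschitz constant. Taking $t$ small, we conclude that $\max_i\|\Phi(x_i)-T(x_i)\|\ge c$ for every affine $T$. Equations (5) and (12) give the lower bound $ch-C(h^2+\delta)$, and the term $h^2$ is absorbed for small $h$. ∎

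### C. Node regression

**Proof of Theorem 12.** Let $W_{ij}$, for $j\ne i$, be the weights the estimator would use if $i$ were the regression node. They depend only on the graph and are equivariant under relabelling. By exchangeability, the risk is at most $\frac1N\sum_i\mathbb E\mathcal L_i$, where
$$\mathcal L_i=\Big(\sum_jW_{ij}f(x_j)-f(x_i)\Big)^2+\sigma^2\sum_jW_{ij}^2\le4B^2+\sigma^2.$$
Apply Theorem 3 with $\varepsilon=1/2$. The complement of $\Omega$ contributes $O(1/n)$.

On $\Omega$, the normalizing factor lies in $[c,C]$ and the $\tilde x_i$ are bounded. They therefore occupy $O(\tau^{-d})$ cubes of a grid whose cubes have diameter $M_1\tau$. Let $n_i$ be the number of embedded nodes in the cube of $\tilde x_i$. Nodes with $n_i=1$ contribute $O(1/(n\tau^d))$ in total.

For every other node, $\sum_jW_{ij}=1$ and $W_{ij}\le4/n_i$. Summing over these nodes $i$,
$$\sum_i\sum_jW_{ij}^2\le C\tau^{-d},\qquad\sum_iW_{ij}\le C\quad\text{for every }j.$$
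The second bound holds because only $O(1)$ cubes meet $B(\tilde x_j,M_2\tau)$.

If $W_{ij}>0$, Theorem 3 gives $r_{ij}\le C(\tau+\rho_i+\xi_i+\xi_j)$. By Jensen's inequality, on $\Omega$,
$$\frac1N\sum_i\mathcal L_i\le C\Big(\tau^{2a}+\frac1{n\tau^d}+\frac1N\sum_i\big(\rho_i^{2a}+\xi_i^{2a}\big)\Big).$$

Integrating the tail bound for $\rho_i$ gives $\mathbb E\rho_i\le C\bar\rho$. Hence $\mathbb E\rho_i^{2a}\le C\mathcal E$, by Jensen's inequality if $a\le1/2$ and by $\rho_i\le C\rho_{\max}$ otherwise. Jensen's inequality also gives $\frac1N\sum_i\mathbb E\xi_i^{2a}\le C(h^4/n)^a$. ∎

**Proof of Corollary 13.** Choose $\delta$ by (2). The degree condition gives $\theta\le c$. In case 1, the last two terms of Theorem 12 are at most $h^{2a}\le\tau_\star^{2a}$.

In the other cases $2a+d\ge2$, so $n^{-a}\le\tau_\star^{2a}$. Write $\lessapprox$ for inequality up to powers of $\log n$. It suffices to show $\mathcal E\lessapprox n^{-\kappa}$ for some $\kappa>2a/(2a+d)$. We use $h^d\delta^{(d+1+4A)/2}\lessapprox1/n$.

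*Case 2.* Here $\bar\rho\lessapprox h\delta$, so $\mathcal E\lessapprox h^{2a}\delta^{\min(2a,1)}\lessapprox n^{-\kappa}$ with
$$\kappa=\min\Big\{\frac{2a}d,\ \frac{2\min(2a,1)}{d+1+4A}\Big\}.$$
The stated condition is exactly $\kappa>2a/(2a+d)$.

*Case 3.* We have
$$\bar\rho\lessapprox\min(\delta,h\sqrt\delta)\le(h^2\delta^{3/2})^{2/5}\lessapprox n^{-2/5},\qquad\rho_{\max}\le(h^2\delta^{3/2})^{2/7}\lessapprox n^{-2/7}.$$
For $a\le1/2$ we get $\kappa=4a/5$, which exceeds $a/(a+1)$ when $a>1/4$. For $a\ge1/2$ we get $\kappa=\frac25+\frac27(2a-1)$. This exceeds $a/(a+1)$ at $a=1/2$ and grows faster afterwards.

*Case 4.* Here $\mathcal E\le\rho_{\max}^{2a}\le(h\delta)^a\lessapprox n^{-a}$, and $a>2a/(2a+1)$. ∎

**Proof of Proposition 14.** Take a grid of cubes $P$ of side $\gamma h$, with $\gamma$ a small constant. Put $f_P(x)=c\operatorname{dist}(x,P^c)^a$. For small $c$, every signed sum $\sum_P\pm f_P$ satisfies Assumption 11.

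With probability tending to one, the sets $\{j:G_{Nj}=1\}$ and $\{j:G_{Nj}=2\}$ each have at least $cnh^d$ nodes. For the second set this uses (E1), by which it contains all nodes with $h<r_{Nj}\le3h/2$. Also with probability tending to one, the cube $P$ containing $x_N$ holds at most $C\gamma^dnh^d$ labelled nodes, all within two hops of $N$. For small $\gamma$, their total weight is at most $1/4$.

With probability at least $c$, the point $x_N$ is also at distance at least $\gamma h/4$ from $P^c$. Then $f_P(x_N)\ge\frac12\max f_P$. On these events, the squared error averaged over the noise and over independent uniform signs is at least
$$\Big(f_P(x_N)-\sum_jW_jf_P(x_j)\Big)^2\ge\big(\tfrac14\max f_P\big)^2\ge ch^{2a}.$$
Some choice of signs therefore has risk at least $ch^{2a}$. ∎
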